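# Underdetermined Blind Source Separation With an Unknown Mixing Matrix: The Exact Local $l^1$ Threshold for Random Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The necessary and sufficient condition of Li, Amari, Cichocki, Ho, and Xie decides whether $l^1$ minimization recovers the sources when the mixing matrix is known. This paper drops that assumption. We minimize the $l^1$-norm over the mixing matrix and the sources together, and determine when the true pair is a sharp local minimizer. The ratio of sensors to sources tends to $\delta<1$. The source entries are i.i.d., symmetric, subexponential, and nonzero with probability $\varepsilon<\delta$. For mixing matrices that satisfy a delocalization condition and a null space condition, the answer is given by one explicit inequality. If it holds, local recovery has probability tending to one, provided that the number of samples is superlinear and subexponential in the number of sources. If it is strictly reversed, local recovery has probability tending to zero for any number of samples. The result covers centered i.i.d. subgaussian mixing matrices. For these, the blind threshold lies strictly below the Donoho–Tanner threshold, and whitening the mixtures raises it exactly to that threshold.**

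***Index Terms*—Blind source separation (BSS), dictionary learning, $l^1$-norm, phase transition, recoverability, whitening.**

## I. Introduction

MINIMIZATION of the $l^1$-norm is a standard tool for blind source separation (BSS) with more sources than sensors. The noise-free model is

$$X=AS,\qquad A\in R^{n\times m},\quad S=[s(1),\dots,s(K)]\in R^{m\times K},\quad n<m, \tag{1}$$

where only $X$ is observed.

Li *et al.* [1] estimate $A$ first and then find each source vector by linear programming. Their Theorem 1 shows that a source vector is recovered if and only if every nonzero null vector of $A$ has less than half of its $l^1$-norm on the entries where its signs agree with those of the source. They then use this condition to study the probability of recovery. For large matrices, this probability is now known to jump at the Donoho–Tanner threshold. This was proved for Gaussian matrices [2], [3], for matrices with independent entries [4], [5], and recently for a broad deterministic class [6].

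All these results assume that the decoder has the exact matrix $A$. In BSS it does not. A natural blind criterion, going back to work such as [7], is

$$\min_{A',S'}\ \|S'\|_1,\quad \text{s.t. } A'S'=X,\quad \|a'_j\|_2=1,\ j=1,\dots,m, \tag{2}$$

where $\|S'\|_1$ is the sum of the absolute values of all entries.

Gribonval and Schnass [8] gave first-order conditions for local minima of (2) and verified them for incoherent square matrices. Wu and Yu [9] found a sufficient and almost necessary condition, also for square matrices. For $n<m$, Geng, Wang, and Wright [10] proved local correctness from order $m^3l$ samples with $l$ active sources each. Their coherence assumption restricts $l$ to $O(\sqrt n)$ when $n/m$ tends to a limit in $(0,1)$. Sufficient conditions for a noisy criterion appear in [11], and for global identifiability under a volume-based criterion in [12]. To our knowledge, no exact threshold was known for (2) in the underdetermined case.

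The first contribution of this paper is such a threshold, for the source and matrix classes of Section II. Compared with [1]–[6], the mixing matrix is unknown. Compared with [10], on these classes, the number of active sources is proportional to $n$ with the best possible constant, and $K$ may exceed $m$ by an arbitrarily slowly growing factor. The second contribution concerns centered i.i.d. subgaussian matrices. We compute the loss caused by not knowing $A$, and prove that whitening the data removes it.

The results are asymptotic and local. We do not claim global optimality in (2) or convergence of an algorithm.

Section II states the recoverability condition, and Section III applies it to random mixing matrices. Section IV gives examples, and Section V concludes. The proofs are in the Appendices.

## II. Blind $l^1$ Minimization and Recoverability Analysis

Let $A$ have rank $n$ and nonzero columns, and put $w=\operatorname{diag}(\|a_j\|_2)$. The normalized pair $(Aw^{-1},wS)$ is feasible in (2). We call $(A,S)$ *locally recoverable* if this pair is a sharp local minimizer. That is, at all nearby feasible points, the objective exceeds its value at the pair by at least a positive constant times the distance to the pair.

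Call $(\Delta,H)$ a *tangent pair* if

$$AH+\Delta S=0,\qquad \operatorname{diag}(A^T\Delta)=0, \tag{3}$$

and define

$$f(H)=\sum_{S_{jk}\ne0}\operatorname{sign}(S_{jk})H_{jk}+\sum_{S_{jk}=0}|H_{jk}|.$$

*Lemma 1:* $(A,S)$ is locally recoverable if and only if $f(wH)>0$ for every nonzero tangent pair. If $f(wH)<0$ for some tangent pair, the normalized pair is not a local minimizer.

This criterion is essentially that of [8] and [10]. A proof is included in Appendix I. For unit columns, the tangent pairs with $\Delta=0$ give exactly the condition of [1, Theorem 1] for each $s(k)$. Our task is to decide the condition when $\Delta$ is free.

Let $m\to\infty$ with $n/m\to\delta$, and fix $0<\varepsilon<\delta<1$. Our source model is a form of Case b) in [1, Section IV].

**(S)** The entries of $S$ are independent copies of a fixed symmetric variable $s_0$, with $\Pr(s_0\ne0)=\varepsilon$, $\mathbb Es_0^2=1$, and $\mathbb Ee^{c|s_0|}<\infty$ for some $c>0$. We put $\gamma=\mathbb E|s_0|$.

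Call a sequence of $m\times m$ matrices $B$ *nearly scalar* if the operator norms $\|B\|$ are bounded and, for every $\xi>0$, the entries of $B-(\operatorname{tr}B/m)I$ are uniformly $O(m^{-1/2+\xi})$. Let $G=A^TA$, and let $P$ be the orthogonal projection onto the row space of $A$.

**(A1)** $A$ has rank $n$, the matrices $P$, $G$, $G^2$ are nearly scalar, and for some $\mu\ge0$,
$$\operatorname{tr}G/m\to1,\qquad \operatorname{tr}G^2/m\to1/\delta+\mu^2.$$

**(A2)** There are $\theta\in(\varepsilon,1)$ and $C_0$ such that $\sqrt m\,\|h\|_2\le C_0\sum_{j\notin U}|h_j|$ whenever $Ah=0$ and $|U|\le\theta m$.

The number $\mu$ measures the distance of $A$ from a tight frame. Let $\varphi$ and $Q$ be the density and the upper tail of the standard normal law. Define $t>0$ and $\Lambda$ by

$$2Q(t)=\frac{\delta-\varepsilon}{1-\varepsilon},\qquad \Lambda(\delta,\varepsilon)=(1-\delta)\left(\frac{2(1-\varepsilon)\varphi(t)}{\delta t}-1\right). \tag{4}$$

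*Theorem 1:* Let $S$ satisfy (S), and let the deterministic matrices $A$ satisfy (A1) and (A2).

1) Suppose that $K/m\to\infty$, $\log K=o(m)$, and
$$\Lambda(\delta,\varepsilon)>\mu^2\gamma^2. \tag{5}$$
Then $(A,S)$ is locally recoverable with probability tending to one.

2) Suppose that $\Lambda(\delta,\varepsilon)<\mu^2\gamma^2$. Then, for any $K=K(m)\ge1$, with probability tending to one the normalized pair is not a local minimizer of (2).

Both conclusions also hold for $(TA,S)$, where $T$ may depend on $S$ and $\|T-I\|\to0$ in probability.

The proof occupies Appendices II–V.

*Remark 1:* The equation $\Lambda=0$ is the Donoho–Tanner threshold in the form of [3, Theorem 1]. Thus $\mu^2\gamma^2$ is the price of not knowing $A$. For known $A$, recoverability depends only on the support and signs of the source [1, Corollary 1]. When $\mu>0$, blind recoverability also depends on the magnitudes, through $\gamma$.

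*Remark 2:* The lower bound on $K$ is optimal up to an arbitrarily slowly growing factor. Let $\|S\|_0$ count the nonzero entries of $S$. The tangent pairs with $H$ supported on these entries form a space of dimension at least $m(n-1)+\|S\|_0-nK$, and $f(wH)$ is linear on this space. Local recoverability therefore requires $K\ge m(n-1)/n$.

## III. Probability of Recoverability for Random Mixing Matrices

We now draw the mixing matrix at random, as in [1, Section III], and consider both raw and whitened mixtures.

*Theorem 2:* Let $A_0$ have i.i.d. entries from a fixed subgaussian law with mean zero and variance one. Let $A$ be either $A_0/\sqrt n$ or $A_0$ with its columns normalized. Let $S$ satisfy (S) and be independent of $A_0$. Suppose that $n/m\to\delta\in(\varepsilon,1)$, $K/m\to\infty$, and $\log K=o(m)$.

1) The probability that $(A,S)$ is locally recoverable tends to one if $\Lambda>\gamma^2$, and to zero if $\Lambda<\gamma^2$.

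2) Let (2) be applied to the whitened data $(XX^T)^{-1/2}X$. The probability that $((XX^T)^{-1/2}A,S)$ is locally recoverable tends to one if $\Lambda>0$, and to zero if $\Lambda<0$.

The proof is in Appendix VI. The whitening in part 2) uses only the observed data.

## IV. Examples

The following values are evaluations of (4), not simulation results. Write $\gamma^2=\beta\varepsilon$. Then $\beta$ equals $1$, $2/\pi$, and $1/2$ when the nonzero source entries are binary, Gaussian, and Laplacian, respectively.

*Example 1:* For $\delta=1/2$, Theorem 2 gives the following critical values of $\varepsilon$.

| Nonzero entries | $A$ known | Blind, raw data | Blind, whitened data |
|---|---|---|---|
| Binary | 0.193 | 0.131 | 0.193 |
| Gaussian | 0.193 | 0.148 | 0.193 |
| Laplacian | 0.193 | 0.156 | 0.193 |

*Example 2:* As $\delta\uparrow1$, we have $\Lambda\to(2/\pi)(1-\varepsilon)^2$. For Gaussian nonzero entries, the critical $\varepsilon$ tends to $(3-\sqrt5)/2\approx0.382$ for raw data, and to $1$ for whitened data.

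## V. Concluding Remarks

The recoverability analysis of [1] has been extended to an unknown mixing matrix. Under (S), (A1), (A2), and the stated sample sizes, inequality (5) is asymptotically necessary and sufficient for local recoverability, apart from the case of equality.

Two problems remain open. The first is to find the threshold when $K/m$ has a finite limit. The second is to decide when the true pair is a global minimizer of (2).

## Appendix I: Proof of Lemma 1

The substitution $(A,S,\Delta,H)\mapsto(Aw^{-1},wS,\Delta w^{-1},wH)$ reduces the claim to $w=I$. For $S'$ near $S$, we have $\|S'\|_1-\|S\|_1=f(S'-S)$.

If the pair is not a sharp local minimizer, there are feasible points converging to it whose excess objective is at most $o(1)$ times their distance. A limit of their normalized displacements is a nonzero tangent pair with $f(H)\le0$.

Conversely, take a tangent pair. Let $A_\tau$ be $A+\tau\Delta$ with normalized columns, so that $A_\tau=A+\tau\Delta+O(\tau^2)$. Put
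$$S_\tau=S+\tau H+A_\tau^+\big(X-A_\tau(S+\tau H)\big).$$
Since $A$ has rank $n$, the pair $(A_\tau,S_\tau)$ is feasible for small $\tau>0$. By (3), $\|S_\tau\|_1=\|S\|_1+\tau f(H)+O(\tau^2)$. The remaining claims follow. ∎

## Appendix II: An Iteration and Proof of Theorem 1, Part 2)

*Notation:* Let $N=\ker A$, $W=N^\perp$, and
$$M=G-(\operatorname{tr}G/n)P.$$
Then $PM=M$, $\operatorname{tr}M=0$, and $\operatorname{tr}M^2/m\to\mu^2$. A generic source vector is $s$, its support is $I(s)$, and $\sigma=\operatorname{sign}s$. The coordinate projection onto $U$ is $1_U$. For a vector $y$, and a matrix $E$ with rows $E_j$, put

$$|y|_p=\Big(\frac1m\sum_j|y_j|^p\Big)^{1/p},\qquad [E]_p=\Big(\frac1m\sum_j\|E_j\|_2^p\Big)^{1/p}.$$

Thus (A2) reads $|h|_2\le C_0|1_{U^c}h|_1$. The letters $c,C$ denote positive constants independent of $m$ and $K$, and "w.h.p." means with probability tending to one. Let $\operatorname{clip}x=\max(-1,\min(x,1))$. In scalar expectations, $g$ is standard normal and independent of a source entry and its sign $\sigma$.

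We use the following theorem of Dudeja, Sen, and Lu.

*State evolution [13]:* Let $\Psi_1,\dots,\Psi_p$ be deterministic, symmetric, nearly scalar, and of trace zero. Suppose that each $\Psi_i\Psi_j$ is nearly scalar, with $\operatorname{tr}(\Psi_i\Psi_j)/m\to\Omega_{ij}$. Let $D$ be diagonal with independent uniform signs. Attach to the coordinates i.i.d. vectors $\alpha$, independent of $D$, with a finite exponential moment. For Lipschitz functions $F_i$ acting coordinatewise, define
$$v^i=D\Psi_iD\,F_i(v^1,\dots,v^{i-1};\alpha).$$
Let $(V_i)$ be centered Gaussian and independent of $\alpha$, with $\mathbb EV_iV_j=\Omega_{ij}\mathbb EF_iF_j$, where the $F_i$ are evaluated at $(V,\alpha)$. Suppose that $\mathbb EV_jF_i=0$ for $j<i$. Then the coordinate average of any product of two Lipschitz functions of $(v^1,\dots,v^p,\alpha)$ converges in probability to its expectation at $(V,\alpha)$.

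Below, $\alpha$ consists of source entries and their signs, so it is symmetric. All our functions are odd under a simultaneous sign change of their arguments. Hence $D$ can be absorbed into $\alpha$, and the conclusion holds with $D=I$. The iterates grow at most linearly in the $|\cdot|_2$-norm of the sources, so the convergence also holds in $L^1$.

The next iteration is of the orthogonal message passing type [14], and the convergence argument follows [15]. For known $A$, related iterations are used in [4] and [6]. The term $\nu Ms$ is specific to the blind problem.

*Lemma 2:* Let $\Pi$ be $P$ or $I-P$, and let $e_m=\operatorname{rank}\Pi/m\to e$. Let $\psi(x,\sigma)$ be odd and Lipschitz, with $b=\mathbb E\psi'(g,\sigma)>0$, where the prime denotes $\partial_x$. Suppose that $\nu\ge0$ and

$$b^2-(1-e)\mathbb E\psi^2=e\nu^2\mu^2,\qquad (1-e)\mathbb E\psi'^2<b^2. \tag{6}$$

Put $u=\psi-bx$ and $u^0=(\mathbb Eu^2)^{1/2}s$, and iterate

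$$y^{i+1}=\frac{\Pi u^i}{e_m}+\nu Ms,\qquad x^{i+1}=\frac{y^{i+1}-u^i}{b},\qquad u^{i+1}=u(x^{i+1},\sigma). \tag{7}$$

Then state evolution applies, and the limit of each $x^i$ is standard normal. Moreover, $|y^i-\psi(x^i,\sigma)|_2^2$ converges in $L^1$, as $m\to\infty$, to a constant that tends to zero as $i\to\infty$.

*Proof:* We have $bx^{i+1}=(\Pi/e_m-I)u^i+\nu Ms$. By (A1), the matrices $\Pi/e_m-I$ and $M$ satisfy the hypotheses of state evolution. The limiting normalized traces of their squares are $(1-e)/e$ and $\mu^2$, and that of their product is zero.

Write $X_i,U_i$ for the limiting variables. If $\mathbb EU_i^2=\mathbb Eu^2=\mathbb E\psi^2-b^2$, then (6) gives $\operatorname{Var}X_{i+1}=1$. Hence $\mathbb EU_{i+1}^2=\mathbb Eu^2$. Since $\mathbb Eu'(g,\sigma)=0$, Gaussian integration by parts shows that $U_{i+1}$ is uncorrelated with all the Gaussian iterates. This proves the first claim by induction.

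For standard normal variables with correlation $\rho$, expand $u(\cdot,\sigma)$ in Hermite polynomials and use $1-\rho^k\le k(1-\rho)$. This gives

$$\mathbb E(U_{i+1}-U_i)^2\le\mathbb Eu'^2\;\mathbb E(X_{i+1}-X_i)^2=\frac{(1-e)(\mathbb E\psi'^2-b^2)}{eb^2}\,\mathbb E(U_i-U_{i-1})^2.$$

The factor is less than one by (6). Finally, $\psi(x^i,\sigma)-y^i=u^i-u^{i-1}$. ∎

*Proof of Theorem 1, part 2):* For $0<r<t$, put
$$z=\sigma+1_{\{\sigma=0\}}\operatorname{clip}(x/r),\qquad \psi=x-rz.$$
Direct integration gives
$$b=\mathbb E\psi'^2=\varepsilon+2(1-\varepsilon)Q(r)>\delta,$$
$$k(r):=\mathbb Ez\psi=2(1-\varepsilon)\varphi(r)-rb,\qquad \mathbb E\psi^2=b-rk(r).$$
Take $\Pi=I-P$. The inequality in (6) holds, and the equation becomes

$$b(b-\delta)+\delta rk(r)=(1-\delta)\nu^2\mu^2. \tag{8}$$

The function $(1-\delta)k(r)/(\delta r)$ tends to $+\infty$ as $r\downarrow0$, and equals $\Lambda$ at $r=t$. We claim that (8) has a solution with

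$$k(r)<\nu\mu^2\gamma. \tag{9}$$

If $\mu>0$, choose $r<t$ with $0<(1-\delta)k(r)/(\delta r)<\mu^2\gamma^2$, and define $\nu>0$ by (8). Then
$$(\nu\mu^2\gamma)^2>\mu^2\gamma^2\,\frac{\delta rk(r)}{1-\delta}>k(r)^2.$$
If $\mu=0$, then $\Lambda<0$. The left side of (8) is positive at $r=0$ and negative at $r=t$. At an intermediate zero we have $k(r)<0$, and we take $\nu=0$.

Let $G'=A^TT^TTA$, and let $D_0$ be diagonal with entries $(G'M)_{jj}/G'_{jj}$. By (A1), these entries tend uniformly to $\mu^2$, and the column norms $w_{jj}$ of $TA$ tend uniformly to one, in probability. Define
$$\Delta=-\nu TA(M-D_0),$$
and let the column of $H$ corresponding to a source vector $s$ be $y^i(s)-\nu D_0s$. Since $y^i-\nu Ms\in N$, this is a tangent pair for $(TA,S)$.

The product $z\psi$ equals $\sigma\psi$ on the support and $|\psi|$ off it. Given $\eta>0$, Lemma 2 with $i$ large therefore yields
$$\frac{f(wH)}{mK}\le k(r)-\nu\mu^2\gamma+\eta\quad\text{w.h.p.}$$
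This holds for any $K$, because convergence in $L^1$ passes to averages over the columns. Now apply (9) and Lemma 1. ∎

## Appendix III: Dual Certificates

We use the following consequence of the bounded differences inequality [17].

**(B)** If a set of source vectors has probability at least $e^{-\zeta^2m/2}$, then with probability at least $1-e^{-\zeta^2m/2}$, the vector $s$ differs from some member of the set in at most $\zeta m$ entries.

*Lemma 3:* Under (5), there is $\lambda'<1$ with the following property. For each $\eta_0>0$ and all large $m$, there is a measurable map $z(s)\in[-1,1]^m$ such that:

1) with probability at least $1-e^{-cm}$, we have $z\in W$, $z=\sigma$ on $I(s)$, and $|z_j|\le\lambda'$ off $I(s)$;

2) every row of $\mathbb E[zs^T]-\gamma G$ has Euclidean norm at most $\eta_0$.

*Proof: Step 1 (parameters).* Put
$$\chi(x)=\lambda\operatorname{clip}(ax),\qquad \psi=\sigma+1_{\{\sigma=0\}}\chi(x).$$
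With $p=(1-\varepsilon)(1-2Q(1/a))$, we have $b=\lambda ap$ and $\mathbb E\psi'^2=\lambda^2a^2p$. For $\Pi=P$, the inequality in (6) thus holds exactly when $a<1/t$.

At $\lambda=1$ and $a=1/t$, we have
$$b=\frac{1-\delta}{t},\qquad \mathbb E\psi^2=\delta+\frac{1-\delta}{t^2}-\frac{2(1-\varepsilon)\varphi(t)}{t},$$
so $b^2-(1-\delta)\mathbb E\psi^2=\delta\Lambda$. As $a\downarrow0$, this expression tends to $-(1-\delta)\varepsilon$, for every $\lambda$. By (5) and continuity, we can fix $\lambda<1$ and $a<1/t$ such that (6) holds with $\nu=\gamma$. Set $\lambda'=(1+\lambda)/2$.

Let $\eta>0$ be small. Choose $i\ge2$ so that $z^0=\psi(x^i,\sigma)$ satisfies $\mathbb E|z^0-y^i|_2^2\le\eta^2$ for large $m$. Note that $y^i\in W$.

*Step 2 (correlation with the source).* Put $\tilde u=u^{i-1}-\sigma$. We show that

$$[\mathbb E\tilde us^T]_2\to0. \tag{10}$$

Form $s'$ by keeping each entry of $s$ independently with probability $\tau$, and resampling it otherwise. The orthogonal Hoeffding decomposition $F=\sum_JF_J$ of any square-integrable function gives
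$$\mathbb EF(s)F(s')=\sum_J\tau^{|J|}\mathbb EF_J^2\ge\tau\sum_j(\mathbb EFs_j)^2.$$
Consequently,

$$\tau[\mathbb E\tilde us^T]_2^2\le m^{-1}\mathbb E\langle\tilde u(s),\tilde u(s')\rangle. \tag{11}$$

Apply state evolution jointly to the two runs of (7), and let $\rho_k=\mathbb EX_kX_k'$. The function $\bar u(x)=\mathbb E_\sigma u(x,\sigma)$ is odd and orthogonal to $x$ in the Gaussian measure. Hence $|\mathbb E\bar u(X_k)\bar u(X'_k)|\le C|\rho_k|^3$. Conditioning on whether the source entry was kept, we get
$$|\rho_{k+1}|\le C(\tau+|\rho_k|^3).$$
Since $\rho_1=O(\tau)$, it follows that $\rho_{i-1}=O(\tau)$.

For each $\sigma$, the function $u(x,\sigma)-\sigma$ is odd in $x$, and its average over $\sigma$ is $\bar u$. The limit of the right side of (11) is therefore at most
$$C\tau|\rho_{i-1}|+C|\rho_{i-1}|^3=O(\tau^2).$$
Letting $\tau\downarrow0$ proves (10).

Since $\mathbb E\sigma s^T=\gamma I$, equations (7) and (10) give $[\mathbb Ey^is^T-\gamma G]_2\to0$. By Bessel's inequality, $[\mathbb Ez^0s^T-\gamma G]_2\le2\eta$ for large $m$.

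*Step 3 (exceptional rows).* At most $4\eta m$ rows of the last matrix have norm above $\sqrt\eta$. For each such row $j$, put
$$\kappa_j^2=\sum_{k\ne j}G_{jk}^2,\qquad \xi_j=\sum_{k\ne j}\frac{G_{jk}}{\kappa_j}s_k.$$
By (A1), $\kappa_j^2\to\kappa^2=\mu^2+1/\delta-1>0$ uniformly. Replace $z^0_j$ by
$$z^1_j=\sigma_j+1_{\{\sigma_j=0\}}\frac{\gamma\kappa}{b}\chi(\xi_j),$$
and put $z^1_j=z^0_j$ in the other rows.

We have $\mathbb Eu^2\ge(\mathbb Eus_0)^2=\gamma^2$. Hence (6) gives $b^2=(1/\delta-1)\mathbb Eu^2+\gamma^2\mu^2\ge\gamma^2\kappa^2$, so $|z_j^1|\le\lambda$ off the support.

For $k\ne j$, write $\xi_j=\xi'+\alpha_ks_k$ with $\alpha_k=G_{jk}/\kappa_j$. Then
$$\mathbb E\chi(\xi_j)s_k=\alpha_k\,\mathbb E\Big[s_k^2\int_0^1\chi'(\xi'+v\alpha_ks_k)\,dv\Big]=\alpha_k\big(\mathbb E\chi'(g)+o(1)\big).$$
The error is uniform by the Berry–Esseen theorem, since $\max_k|\alpha_k|\to0$ and $\chi'$ is a multiple of the indicator of an interval. Also $(1-\varepsilon)\mathbb E\chi'(g)=b$ and $\mathbb Ez_j^1s_j=\gamma$. Thus, for large $m$, all rows of $\mathbb Ez^1s^T-\gamma G$ have norm at most $\sqrt\eta$, and $\mathbb E|(I-P)z^1|_2^2\le C\eta$.

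*Step 4 (exact certificates).* Let $v\in R^m$ and $|U|\le\theta m$. By (A2), the functional $1_{U^c}h\mapsto\langle v,h\rangle/m$, for $h\in N$, is well defined and has norm at most $C_0|(I-P)v|_2$ with respect to $|\cdot|_1$. The Hahn–Banach theorem gives a vector $v'$ with

$$1_Uv'=0,\qquad v-v'\in W,\qquad \|v'\|_\infty\le C_0|(I-P)v|_2. \tag{12}$$

Let $\mathcal A$ be the set of $s$ with $|I(s)|\le\theta m$ and $|(I-P)z^1|_2\le\eta^{1/4}$. Its complement has probability $O(\sqrt\eta)$. On $\mathcal A$, obtain $z$ from $z^1$ by (12), with $U=I(s)$.

Next suppose that $s\notin\mathcal A$ has $|I(s)|\le\theta m$ and differs from some $s'\in\mathcal A$ in at most $\eta m$ entries. On those entries, replace $z^1(s')$ by $\operatorname{sign}s$. The resulting vector is within $\eta^{1/4}+2\sqrt\eta$ of $W$ in $|\cdot|_2$. For small $\eta$, (12) again gives a vector as in 1). Let $z(s)$ be the vector of least Euclidean norm with these properties. For all remaining $s$, put $z=\sigma$.

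Now (B) and Hoeffding's inequality prove 1). Every coordinate of $z-z^1$ has $L^2$-norm $O(\eta^{1/4})$, so Bessel's inequality proves 2) for small $\eta$. ∎

## Appendix IV: The Cost of Moving the Mixing Matrix

Define the seminorms
$$d_U(y)=\min_{h\in y+N}|1_{U^c}h|_1,\qquad d=d_\emptyset,\qquad d_s=d_{I(s)},$$
$$q(E)=\min\{[E+Y+D]_1:\ AY=0,\ D\text{ diagonal}\}.$$
If $|U|\le\theta m$ and $h$ attains $d_U(y)$, then (A2) gives

$$|h-y|_2\le2C_0|1_{U^c}y|_1. \tag{13}$$

Let $\hat{\mathbb E}$ denote the average over $s(1),\dots,s(K)$. In this appendix, $K/m\to\infty$ and $\log K=o(m)$. The goal is Lemma 7.

*Lemma 4:* We have $\|SS^T/K-I\|\to0$ in probability. For each $\eta_1>0$, there is $B$ such that w.h.p. all supports have size at most $\theta m$ and, for all unit vectors $v$,

$$\tfrac14\le\hat{\mathbb E}(v^Ts)^2\le4,\qquad \hat{\mathbb E}(|v^Ts|-B)_+^2\le\eta_1^2, \tag{14}$$
$$\hat{\mathbb E}\,|v^Ts|1_{\{s_j=0\}}\ge c\quad\text{for every $j$ with }v_j=0. \tag{15}$$

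The bounds (14) also hold for $\mathbb E$.

*Proof:* Truncate the entries at a large level. The bounded part obeys the subgaussian covariance estimate [17, Theorem 4.6.1]. By Latała's inequality [18], the remainder $Y$ satisfies $\mathbb E\|Y\|\le C\sqrt K(\mathbb EY_{11}^4)^{1/4}$. Letting the level grow proves the first claim. The support bound follows from Hoeffding's inequality and $\log K=o(m)$.

The empirical means of $\min((v^Ts)^2,B^2)$ and $\min(|v^Ts|,1)1_{\{s_j=0\}}$ converge to their expectations uniformly in $v$ and $j$. Indeed, a fixed deviation has probability at most $2e^{-cK}$, a net of the sphere has size $C^m$, and the first claim controls the error between net points.

The fourth moments of $v^Ts$ are uniformly bounded. Hence the first expectation is at least $1-C/B^2$, and the second is at least $c$ when $v_j=0$. It remains to use $(|x|-B)_+^2\le x^2-\min(x^2,B^2)$. ∎

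By (14) and Minkowski's inequality, for either average,

$$\big(\hat{\mathbb E}|Es|_p^2\big)^{1/2}\le2[E]_p,\qquad p=1,2. \tag{16}$$

Fix $\eta_1=1/(16+32C_0)$. The next lemma adapts the lifting principle of Kisliakov and Pisier for quotients of $L^1$; see [16].

*Lemma 5:* Let $\bar{\mathbb E}$ be $\mathbb E$, or $\hat{\mathbb E}$ on the event (14). For all $E$ and all $|U|\le\theta m$,
$$\bar{\mathbb E}\,d_U(Es)\ge\frac1{8B}\min_{AY=0}[1_{U^c}(E+Y)]_1.$$

*Proof:* We may assume that the minimum equals one and is attained at $Y=0$. Let $h(s)$ be the least-norm minimizer in $d_U(Es)$. The least squares regression of $h(s)$ on $s$ is $(E+Y)s$ with $AY=0$, because $h(s)-Es\in N$.

Let $v$ be a unit vector along row $j$ of $E+Y$. By (14),
$$\tfrac14\|(E+Y)_j\|_2\le\bar{\mathbb E}[h_jv^Ts]\le B\,\bar{\mathbb E}|h_j|+\eta_1(\bar{\mathbb E}h_j^2)^{1/2}.$$
Sum over $j\notin U$ and divide by $m$. By (13) and (16),
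$$\tfrac14\le B\,\bar{\mathbb E}d_U(Es)+\eta_1(2+4C_0),$$
and the last term equals $1/8$. ∎

*Lemma 6:* There is $c_1\in(0,1]$ such that, for large $m$ and all $y$ and $E$,
$$\mathbb E\,d_s(y+Es)\ge c_1\big(d(y)+q(E)\big).$$

*Proof:* Fix an integer $p$ with $\varepsilon+3/p<\theta$. We first show that

$$\mathbb E\,d_{I(s)\cup U}(y)\ge c\,d_U(y)\qquad\text{if }|U|\le m/p. \tag{17}$$

Place the indices independently and uniformly on a circle of length one. For $0\le i<p$, let $I_i$ consist of those in the arc $[i/p,i/p+\varepsilon)$. Each $I_i$ has the law of $I(s)$, and no index lies in all of them. With probability at least $1/2$, every set $I_i\cup I_{i+1}\cup U$ has size at most $\theta m$.

On this event, let $h_i$ attain $d_i=d_{I_i\cup U}(y)$. By (A2), $|h_i-h_{i+1}|_1\le C_0(d_i+d_{i+1})$. Therefore
$$d_U(y)\le\sum_i|1_{(I_i\cup U)^c}h_0|_1\le C\sum_id_i.$$
Taking expectations proves (17).

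Put $\omega=\mathbb Ed_s(Es)$, and let $|U|\le m/p$. The vector $1_Us$ is symmetric and independent of $1_{U^c}s$, and the latter determines $I(s)\cup U$. Hence
$$\omega\ge\mathbb Ed_{I(s)\cup U}(E1_Us)\ge c\,\mathbb Ed_U(E1_Us).$$
By Lemma 5, there is a matrix $F^U=F^U1_U$ with
$$AF^U=AE1_U,\qquad [1_{U^c}F^U]_1\le C\omega.$$

For two such sets $U$ and $V$, the matrix $Y=F^U1_V-F^V1_U$ satisfies $AY=0$. Apply (A2) to $Y$ times a standard Gaussian vector and take expectations. This gives
$$[Y]_1\le C_0[1_{(U\cup V)^c}Y]_1\le C\omega.$$
It follows that $[1_{V^c}F^U1_V]_1\le C\omega$.

Average this matrix over all $V$ of size $\lfloor m/p\rfloor$. The average is the off-diagonal part of $F^U$, multiplied by a number bounded away from zero. Summing over a partition of the indices into at most $2p$ sets $U$, we obtain $q(E)\le C\omega$.

Finally, symmetry of $s$ gives $\mathbb Ed_s(y+Es)\ge\max(\mathbb Ed_s(y),\omega)$. Apply (17) with $U=\emptyset$. ∎

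*Lemma 7:* There is $c_2>0$ such that w.h.p. $\hat{\mathbb E}\,d_s(Es)\ge c_2q(E)$ for all $E\in R^{m\times m}$.

*Proof: Step 1 (concentration).* Fix $L\ge1$ and $\eta\in(0,1)$. Let
$$\mathcal T=\{s:\ |I(s)|\le\theta m,\ |s|_4^4\le2\mathbb Es_0^4\}.$$
This set has probability $1-o(1)$. We claim that for each $R$ there is $c_R>0$ such that, for large $m$, all $\|F\|\le R$, and all $|y|_2\le1/\eta$,

$$\Pr\big\{s\in\mathcal T,\ d_s(y+Fs)<c_1(d(y)+q(F))-\eta\big\}\le e^{-c_Rm}. \tag{18}$$

If $s,s'\in\mathcal T$ differ in at most $\zeta m$ entries, Hölder's inequality gives $|s-s'|_2\le C\zeta^{1/4}$. By (13),
$$d_{s'}(y+Fs')\le d_s(y+Fs)+\sqrt\zeta\,(1+2C_0)|y+Fs|_2+CR\zeta^{1/4}.$$
Choose $\zeta$ so that the last two terms total at most $\eta/2$, and put $c_R=\zeta^2/2$. If (18) failed, (B) would give
$$d_s(y+Fs)\le c_1(d(y)+q(F))-\eta/2$$
with probability $1-o(1)$. The left side has bounded second moment, so this contradicts Lemma 6.

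*Step 2 (one matrix with $[E]_2\le L$).* Choose $1=R_0<R_1<\cdots$ so that
$$L^2R_{i+1}^{-2}\log(1+2/\eta^2)\le c_{R_i}/2.$$
The squared singular values of $E$ sum to at most $L^2m$. Hence, for some $i\le L^2/\eta^2$, those from $(R_i,R_{i+1}]$ contribute at most $\eta^2m$. Split the singular value decomposition as $E=F+F'+F''$, where
$$\|F\|\le R_i,\qquad [F']_2\le\eta,\qquad \operatorname{rank}F''\le L^2m/R_{i+1}^2.$$

Apply (18) to all $y$ in an $\eta$-net of the $|\cdot|_2$-ball of radius $1/\eta$ in the range of $F''$. Outside an exceptional set of probability at most $e^{-cm}$, with $c$ independent of $E$, every $s\in\mathcal T$ with $|F''s|_2\le1/\eta$ satisfies

$$d_s(Es)\ge c_1\big(d(F''s)+q(F)\big)-|F's|_1-3\eta. \tag{19}$$

*Step 3 (all matrices with $[E]_2\le L$).* The probability that more than $\eta K$ samples are exceptional is at most $2^Ke^{-c\eta mK}$. The ball $[E]_2\le L$ has an $\eta$-net of size at most $(1+2L/\eta)^{m^2}$. Since $K/m\to\infty$, w.h.p. no net point has that many exceptional samples.

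W.h.p. at most $\eta K$ samples lie outside $\mathcal T$. By (16), at most $4L^2\eta^2K$ samples have $|F''s|_2>1/\eta$. Average (19) over the remaining samples, and bound the omitted terms by (16) and the Cauchy–Schwarz inequality. This gives
$$\hat{\mathbb E}d_s(Es)\ge c_1\big(\hat{\mathbb E}d(F''s)+q(F)\big)-C_L\sqrt\eta.$$

Lemma 5 gives $\hat{\mathbb E}d(F''s)\ge q(F'')/(8B)$, and $q(F)+q(F'')\ge q(E)-\eta$. By (16), the estimate extends from the net to the whole ball. Thus there is $c_3\in(0,1]$, *independent of $L$*, such that for each $L$, on choosing $\eta$ small, w.h.p.

$$\hat{\mathbb E}d_s(Es)\ge c_3\big(q(E)-\tfrac12\big)\qquad\text{whenever }[E]_2\le L. \tag{20}$$

*Step 4 (large rows).* Both sides of the lemma are homogeneous, and are unchanged by adding to $E$ a diagonal matrix or a matrix with columns in $N$. We may therefore assume that $[E]_1=q(E)=1$ and that $E$ has zero diagonal.

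Let $\omega=\hat{\mathbb E}d_s(Es)$, and let $J$ index the rows of norm greater than $L$. Then $|J|\le m/L$. By (15), (13), and (16),
$$c[1_JE]_1\le\hat{\mathbb E}|1_{J\setminus I(s)}Es|_1\le\omega+4C_0/\sqrt L.$$
Applying (20) to $1_{J^c}E$, we get
$$\omega\ge c_3/2-3[1_JE]_1\ge c_3/2-C(\omega+L^{-1/2}),$$
with $C$ independent of $L$. A sufficiently large fixed $L$ gives $\omega\ge c_2$. ∎

## Appendix V: Proof of Theorem 1, Part 1)

Take $z$ from Lemma 3, with $\eta_0$ to be chosen, and let $Z=[z(s(1)),\dots,z(s(K))]$. Since $\log K=o(m)$, w.h.p. all columns satisfy conclusion 1) of that lemma.

For unit $v$, the variables $z_j(s)v^Ts$ have uniformly bounded subexponential norms. Apply Bernstein's inequality with a union bound over $j$ and a $1/2$-net of size $5^m$. It follows that w.h.p. all rows of $ZS^T/K-\gamma G$ have norm at most $2\eta_0$.

Let $G'=A^TT^TTA$. Choose the diagonal matrix $\Gamma$ so that
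$$R=ZS^T/K-G'\Gamma$$
has zero diagonal. W.h.p. $\|\Gamma-\gamma I\|\le C\eta_0$, so all rows of $R$ have norm at most $C\eta_0$, with $C$ independent of $\eta_0$. The columns of $R$ lie in $W$. Therefore

$$|\langle R,E\rangle|\le C\eta_0\,m\,q(E)\qquad\text{for all }E. \tag{21}$$

Let $(\Delta,H)$ be a tangent pair for $(TA,S)$, and write $\Delta=-TAE$. The columns of $H-ES$ lie in $N$, and $\operatorname{diag}(G'E)=0$. Hence
$$\langle Z,H\rangle=\langle ZS^T,E\rangle=K\langle R,E\rangle.$$
Put $\omega=(mK)^{-1}\sum_{S_{jk}=0}|H_{jk}|$. Lemma 7 gives $\omega\ge c_2q(E)$. Neither $c_2$ nor $\lambda'$ depends on $\eta_0$, so for small $\eta_0$, (21) gives

$$\frac{f(H)}{mK}\ge\frac{\langle Z,H\rangle}{mK}+(1-\lambda')\omega\ge\frac{1-\lambda'}{2}\,\omega. \tag{22}$$

It remains to insert the column norms $w$. Write $E=E'+Y+D$, where $[E']_1=q(E)$, $AY=0$, and $D$ is diagonal. The tangent condition gives $G'_{jj}D_{jj}=-(G'E')_{jj}$. The columns of $G'$ have bounded norms, so the Cauchy–Schwarz inequality yields $[D]_1\le C[E']_1$. By (16),
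$$\|(E'+D)S\|_1\le CmK\omega.$$
Applying (A2) to the columns of $H-(E'+D)S$ now gives $\|H\|_1\le CmK\omega$.

Since $\|w-I\|\to0$ in probability, (22) shows that w.h.p. $f(wH)>0$ for every tangent pair with $\omega>0$. If $\omega=0$, then $H=0$ and $E'=D=0$, so $\Delta=0$. Lemma 1 completes the proof. ∎

## Appendix VI: Proof of Theorem 2

First let $A=A_0/\sqrt n$. Each estimate below fails with a probability that is summable in $m$.

*Condition (A1):* For $i\ne j$, put $V=[a_i,a_j]$ and $B=AA^T-VV^T$. The eigenvalues of all these matrices $B$, and of $AA^T$, lie in a fixed interval $[c,C]$ [17], [19]. Since $V$ is independent of $B$, the Hanson–Wright inequality [17] gives, uniformly in $i$ and $j$,
$$V^TFV=(\operatorname{tr}F/n)I_2+O(m^{-1/2}\log m),\qquad F\in\{I,B,B^{-1}\}.$$
The $\{i,j\}$ principal blocks of $G$, $G^2$, and $P$ are, respectively,
$$V^TV,\qquad (V^TV)^2+V^TBV,\qquad I_2-(I_2+V^TB^{-1}V)^{-1}.$$
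Moreover, $\operatorname{tr}B^{\pm1}=\operatorname{tr}(AA^T)^{\pm1}+O(1)$. Thus all three matrices are nearly scalar, $\operatorname{tr}G/m\to1$, and $\operatorname{tr}G^2/m\to1+1/\delta$. This is (A1) with $\mu=1$.

*Condition (A2):* We use the net method of [20]. Fix $\theta\in(\varepsilon,\delta)$. For a fixed unit vector $h$, the Paley–Zygmund inequality and independence of the rows give $\Pr(\|Ah\|_2\le c)\le e^{-cm}$. Take a net of the sparse unit vectors and use $\|A\|\le C$. We obtain $c_4>0$ and $\alpha\in(0,\delta-\theta)$ such that every unit vector of $N$ is at distance at least $c_4$ from the $\alpha m$-sparse vectors.

Let $\mathcal H$ be the set of all unit vectors that have this distance property and satisfy $\|1_{U^c}h\|_1\le\rho^2\sqrt{\alpha m}$ for some $|U|\le\theta m$. After the largest $\lfloor\alpha m\rfloor$ entries of $h\in\mathcal H$ are deleted, the remaining part has norm at least $c_4$ and entries at most $(\alpha m)^{-1/2}$ in magnitude. In particular, $h$ is within $\rho$ of a $(\theta+\alpha)m$-sparse vector. Hence $\mathcal H$ contains a $4\rho$-net of size at most $2^m(3/\rho)^{(\theta+\alpha)m}$.

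The Berry–Esseen theorem, applied to the remaining part, gives
$$\Pr\big(|(A_0h)_i|\le x\big)\le C(x+m^{-1/2}),$$
with $C$ independent of $\rho$. Tensorization [20, Lemma 2.2] then gives $\Pr(\|Ah\|_2\le C\rho)\le(C'\rho)^n$ for large $m$. Since $\theta+\alpha<\delta$, a union bound with small fixed $\rho$ shows that $N\cap\mathcal H=\emptyset$. This proves (A2).

Normalizing the columns changes $G$, $G^2$, and $P$ by $O(m^{-1/2}\log m)$ in operator norm, and changes $C_0$ by a bounded factor. By the Borel–Cantelli lemma, both versions of $A$ almost surely satisfy (A1) and (A2) for large $m$. Conditioning on $A$ and applying Theorem 1 proves part 1).

For part 2), let $\bar A=\sqrt{m/n}\,(AA^T)^{-1/2}A$. It has null space $N$ and Gram matrix $(m/n)P$, so it satisfies (A1) and (A2) with $\mu=0$. By Lemma 4,
$$T=\Big(\frac{n}{mK}\bar ASS^T\bar A^T\Big)^{-1/2}$$
satisfies $\|T-I\|\to0$ in probability. Both $T\bar A$ and $(XX^T)^{-1/2}A$ have the form $LA$ with $LXX^TL^T$ a multiple of the identity. They therefore differ by a scalar multiple of an orthogonal matrix, which does not affect local recoverability. Theorem 1 for $(T\bar A,S)$ completes the proof. ∎
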